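\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Universality of Deep Convolutional Neural Networks with a Bounded Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Purely convolutional ReLU networks with one channel are universal. In the known constructions, the number of parameters grows with both the accuracy and the dimension $d$. We prove that neither growth is necessary: a network assembled from an absolute constant number of distinct layers, with filters of three coefficients, approximates every continuous function as its depth increases. Only the output coefficients depend on the function. We also determine what further parameters achieve. With depth $J$ and $p$ distinct layers, functions in the Sobolev space $H^r$, $r>d/2$, are approximated uniformly at the rate $(pJ)^{-r/d}$. This order is exact for bounded parameters, and exact up to a logarithmic factor for arbitrary ones. No pooling, downsampling or fully connected hidden layer is used.
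\end{abstract}

\section{Introduction and Main Results}

A convolutional neural network (CNN) saves parameters by using the same weights at every position of its input. Zhou \cite{Zhou} proved that this restriction is compatible with universal approximation. For Sobolev functions of smoothness $r>2+d/2$ on $\R^d$ he obtained the rate $\sqrt{\log J}\,J^{-1/2-1/d}$ at depth $J$, with a number of parameters linear in $J$ and $d$. One may ask how many of these parameters are needed, and what the best rate is for a given number of them. We answer both questions by letting a network use the same layer many times.

\bigskip
\noindent{\bf Notation and Concepts}

\medskip
\noindent{\bf Convolutional Filters and Layers.}
\medskip

Let $\sigma(u)=\max\{u,0\}$ act componentwise. We identify $h\in\R^m$ with a sequence on $\Z$ that vanishes outside $\{1,\dots,m\}$, and write $(w*h)_i=\sum_k w_{i-k}h_k$. The symbol of a filter mask $w$ is $\widetilde w(z)=\sum_k w_kz^k$. Fix a filter length $s\ge2$. A \emph{layer} consists of a mask $w$ supported in $\{0,\dots,s\}$, a number $\beta$, and two vectors $b^-,b^+\in\R^s$. It has $3s+2$ parameters, and for every $m$ it maps $\R^m$ to $\R^{m+s}$ by
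\begin{equation}\label{layer}
h\mapsto\sigma(w*h-b),\qquad b=\beta\one+(b^-,0,\dots,0)+(0,\dots,0,b^+).
\end{equation}
Thus the bias is constant apart from its first and last $s$ entries, as in \cite{Zhou}.

\medskip
\noindent{\bf Convolutional Neural Networks.}
\medskip

A CNN is a sequence of layers. We put $h^{(0)}(x)=x\in\R^d$ and let $h^{(j)}(x)\in\R^{d_j}$, $d_j=d+js$, be the image of $h^{(j-1)}(x)$ under the $j$-th layer. The hypothesis space at depth $J$ is
$$\mathcal H_J=\Big\{\sum_{k=1}^{d_J}c_kh^{(J)}_k:\ c\in\R^{d_J}\Big\}.$$
These are networks of the kind studied in \cite{Zhou}, where the last bias vector may in addition be arbitrary. If the sequence has at most $p$ \emph{distinct} layers, then it has at most $(3s+2)p$ parameters besides the output coefficients $c_k$. The case $p=J$ imposes no restriction.

\bigskip
\noindent{\bf Mathematical Theory of Deep CNNs with Repeated Layers}
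\medskip

Throughout, $p_0$ is a sufficiently large absolute constant. The first theorem gives universality with boundedly many parameters, all chosen before the target function.

\medskip
\noindent{\bf Theorem A.}
Let $d\ge1$, $s\ge2$, and let $\Omega\subset\R^d$ be compact. There is an infinite sequence of layers, at most $p_0$ of them distinct, such that
$$\lim_{J\to\infty}\ \inf_{f_J\in\mathcal H_J}\|f-f_J\|_{C(\Omega)}=0\qquad\text{for every } f\in C(\Omega).$$
From depth $p_0d$ on, the sequence is periodic with period at most $p_0$, and with period one if $s\ge p_0$.
\medskip

The second theorem gives rates. Let $\|F\|=\|(1+|\omega|^2)^{r/2}\widehat F\|_{L^2}$ be the norm of $H^r(\R^d)$, with the unitary Fourier transform.

\medskip
\noindent{\bf Theorem B.}
Let $s\ge2$, $\Omega\subseteq[-1,1]^d$, $p_0\le p\le J$, and let $r$ be an integer with $d/2<r\le\alpha d$. For every $F\in H^r(\R^d)$ there are a CNN of depth $J$ with at most $p$ distinct layers and a function $f_J\in\mathcal H_J$ such that
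$$\|F-f_J\|_{C(\Omega)}\le c_\alpha\|F\|\,(pJ)^{-r/d},$$
where $c_\alpha$ depends only on $\alpha$. The order in which the layers are used does not depend on $F$, and at most two output coefficients are nonzero. If $\|F\|\le1$, all parameters and output coefficients are bounded in terms of $d$ and $\alpha$.
\medskip

Under the hypothesis $r>2+d/2$ of \cite[Theorem B]{Zhou}, we may apply this with the index $\lfloor d/2\rfloor+3\le\min\{r,3d\}$. With an absolute constant $c$, the error is then at most
$$c\|F\|J^{-\frac12-\frac2d}\quad\text{for } p=p_0,\qquad\qquad c\|F\|J^{-1-\frac4d}\quad\text{for } p=J.$$
For $s=2$, the first bound improves on the rate in \cite{Zhou} with $8p_0+2$ parameters in place of $12J+2d-5$. The second more than doubles its exponent with no additional parameters.

The dependence on $p$ and $J$ is optimal.

\medskip
\noindent{\bf Theorem C.}
Let $s\ge2$, $J\ge2$, $1\le p\le J$, and let $r>d/2$ be an integer. Put
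$$\mathcal E=\sup_{\|F\|\le1}\ \inf_{f_J}\|F-f_J\|_{C([-1,1]^d)},$$
where $f_J$ ranges over outputs of CNNs of depth $J$ with at most $p$ distinct layers, used in any order.

(a) If all parameters and output coefficients are confined to $[-B,B]$, then $\mathcal E\ge c\,(pJ)^{-r/d}$ with $c=c(d,r,s,B)>0$.

(b) If they are unrestricted, and even if the last bias vector is arbitrary, then $\mathcal E\ge c\,(pJ\sqrt{\log J}+J\log J)^{-r/d}$ with $c=c(d,r,s)>0$.
\medskip

One of our tools extends the convolutional factorization of \cite[Theorem C]{Zhou} so that a bias is factorized together with the mask. The resulting layers do not depend on the width of their input, so they can be repeated.

\medskip
\noindent{\bf Theorem D.}
Let $S\ge1$, let $W$ be supported in $\{0,\dots,S\}$ with $W_S=1$, let $E$ be supported in $\{1,\dots,S\}$, and let $\beta,R\ge0$. There are $k=\lceil S/(s-1)\rceil$ layers whose composition is
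$$h\mapsto\sigma(W*h+E-\beta)\qquad\text{on } [-R,R]^m,\ \text{for every } m.$$
For $1\le j<k$, the output of the $j$-th layer has all entries at least $1$, and equals a constant vector plus the convolution of $h$ with a nonzero mask. The parameters are bounded in terms of $S$, $\beta$, $R$, $\|W\|_\infty$ and $\|E\|_\infty$.

\bigskip
\noindent{\bf Discussion}
\medskip

For the purely convolutional architecture of \cite{Zhou}, Yang and Zhou \cite{YZ} obtained the rate $J^{-r/d}$ on H\"older classes with $r<(d+3)/2$; see \cite{YFZ} for several channels. Narrow fully connected networks attain the faster rate $J^{-2r/d}$, as shown by Yarotsky \cite{Yar} for low smoothness and by Siegel \cite{Siegel} for Sobolev spaces. Rates of this type have been transferred to CNNs equipped with downsampling \cite{SJLH,YF}, through the simulation in \cite{ZhouDown}, or with max-pooling \cite{Lin}. Lin \cite{Lin} notes that the optimal rate was open for the network without pooling. The case $p=J$ of Theorems B and C addresses that network. In all these earlier constructions the number of parameters grows with the depth.

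Repetition of a fully connected module has also been studied. Zhang, Lu and Zhao \cite{ZLZ} approximate Lipschitz functions at the rate $J^{-1/d}$ by $J$ compositions of a network of fixed size. Abadie, Hutter and B\"olcskei \cite{AHB} approximate continuous functions by running a recurrent network. Huang and Pang \cite{HP} prove that a fixed recurrent layer attains the sharp rate $J^{-r/d}$, uniformly on H\"older balls and in Lebesgue norms on Sobolev and Besov balls. Trade-offs between stored parameters and computation in looped networks are the subject of \cite{Loops}. So the idea that repetition can replace parameters is not ours. A fully connected module, however, needs at least $d$ nonzero weights just to read its input. Theorems A and B show that with convolutions the whole network can have a number of parameters independent of $d$.

The main obstacle is that a bias which is constant in the middle cannot select positions there. Downsampling, pooling and the free last bias of \cite{Zhou} all serve to make this selection. In our construction the hidden state carries a sparse pattern of large entries which reproduces itself, and only the positions that it excites three times pass the threshold (Lemma 1). A second construction moves an input of any dimension into this pattern with boundedly many distinct layers (Lemma 2).

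The other ingredients have earlier sources. Storing data in the digits of weights is the bit extraction method of \cite{BMM,Yar}. The representation of stacks by real numbers is due to Siegelmann and Sontag \cite{SS}. The adaptive partition and its encoding follow Birman and Solomyak \cite{BS}; see also \cite{CDDD}. Shifted grids were used to obtain uniform estimates in \cite{LSYZ,Siegel}. Theorem C(b) refines the counting argument of \cite{BHLM} by using the locality of convolutions.

These results concern expressive power only. The constant $p_0$ is large, and we have not tried to optimize it. Some parameters in Theorem B carry of the order of $J$ digits and depend discontinuously on $F$, and Theorem A uses parameters of infinite precision. As in \cite{Zhou}, the absence of $d$ from the constant $c_\alpha$ reflects the normalization of the Sobolev norm. We do not know whether the logarithms in Theorem C(b) can be removed.

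\bigskip
\noindent{\bf Methods}
\medskip

Lemmas 1--3 show that a CNN with few distinct layers can execute programs. Lemmas 4 and 5 provide a short program for a Sobolev function. Theorem D, whose proof is independent of the rest, is proved last.

\medskip
\noindent{\bf Many Channels in One.}
\medskip

An \emph{array} has channels $c=1,\dots,q$, bias vectors $\gamma^t\in\R^q$ for $t\ge1$, and weights $U^e_{c,c'}$ for $e\in\{0,1,2\}$, subject to
\begin{equation}\label{order}
U^e_{c,c}=0,\qquad U^0_{c,c'}=0\ \text{ if } c<c'.
\end{equation}
Given $u\in[0,1]^d$, let $y^0_{i,1}=u_i$ for $1\le i\le d$, and for $t\ge1$ let
\begin{equation}\label{array}
y^t_{i,c}=\sigma\Big(\sum_{e,c'}U^e_{c,c'}\,y^{t-1}_{i-e,c'}+\gamma^t_c\Big),\qquad 1\le i\le d+t.
\end{equation}
All other $y^t_{i,c}$ are zero. We call $i$ the site, and assume that $|\gamma^t_c|\le R$ and $y^t_{i,c}\le R$ always hold, with some $R\ge1$.

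Add four channels $q+1,\dots,q+4$, called \emph{anchors}, and put
$$\Lambda=4^{q+6},\qquad M=12(q+4)R,\qquad [i,c]=(i-1)\Lambda+4^c.$$
The positions $[i,c]$ with $1\le i\le d+t$ and $1\le c\le q+4$ are \emph{live} at time $t$. Let $Y^t$ be the sequence which at a live position $[i,c]$ equals $y^t_{i,c}$ if $c\le q$ and $M$ if $c>q$, and which vanishes elsewhere.

\medskip
\noindent{\bf Lemma 1.}
We have $Y^t=\sigma(W*Y^{t-1}+E-\beta)$, where $W,E,\beta$ satisfy the hypotheses of Theorem D with $S=5\Lambda/2$. They depend only on $q,R,U,\gamma^t$, and are bounded in terms of $q,R,U$.

\medskip
\noindent{\bf Proof.}
Let $K=1+\sum|U^e_{c,c'}|$, $\lambda=4K+3$ and $\beta=\lambda M$. Set $\gamma^t_c=M$ for anchors $c$. For each $c\le q+4$ choose three anchors $c'\ne c$ and introduce the \emph{anchor weights}
$$U^1_{c,c'}=\frac{\beta+\gamma^t_c}{3M}\in\Big[0,\frac{\lambda+1}3\Big].$$
A sum of at most three powers of $4$ determines the multiset of its exponents, by its expansion in base $4$. So the numbers $e\Lambda+4^c-4^{c'}$ with $c\ne c'$ are distinct, and we may define
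$$W_{e\Lambda+4^c-4^{c'}}=U^e_{c,c'},\qquad W_S=1,\qquad E_{[1,c]}=\beta+\gamma^t_c,$$
with all other entries zero. By \eqref{order}, $W$ is supported in $\{0,\dots,S\}$.

The weight $U^e_{c,c'}$ carries the entry at $[i',c'']$ to the position
\begin{equation}\label{land}
(i'+e-1)\Lambda+4^{c''}+4^c-4^{c'}.
\end{equation}
This equals $[i,\hat c]$ exactly when $i=i'+e$ and $\{c'',c\}=\{\hat c,c'\}$ as multisets. As $c\ne c'$, the latter means $\hat c=c$ and $c''=c'$. The weight $W_S$ never carries one position of the form $[i,c]$ to another. Therefore a position $[i,c]$ that is live at time $t$ receives the sum in \eqref{array}, which is empty for an anchor, plus $\beta+\gamma^t_c$. The last amount comes from three anchors of site $i-1$ if $i\ge2$, and from $E$ if $i=1$. This proves the identity at live positions.

Now fix a position that is not live at time $t$. The original weights and $W_S$ contribute at most $KM$ there. The $3(q+4)$ anchor weights, acting on entries other than anchors, contribute at most $(q+4)(\lambda+1)R=(\lambda+1)M/12$. Consider finally an anchor weight acting on an anchor, as in \eqref{land} with $e=1$. Then $c''\ne c'$, since otherwise the position would be live. If a second such term, with indices $b'',b,b'$, arrives at the same position, it comes from the same site and $\{c'',c,b'\}=\{b'',b,c'\}$. Since $c'\notin\{c'',c\}$, we get $b'=c'$ and $\{b'',b\}=\{c'',c\}$. So there are at most two such terms. The total is at most
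$$KM+\tfrac1{12}(\lambda+1)M+\tfrac23(\lambda+1)M=\beta,$$
and $\sigma$ returns zero. \qed

\medskip
\noindent{\bf Lemma 2.}
Let $\eta=2^{-(\Lambda+2)d-1}$. There is a CNN of depth at most $(2\Lambda+4)d$, with at most $2\Lambda+5$ distinct layers, which maps every $x\in[-1,1]^d$ to the sequence $Y^0$ associated with
\begin{equation}\label{u}
u=\eta(Ax+a)\in[0,1]^d.
\end{equation}
Here $A$ is a nonsingular integer matrix and $a\in\Z^d$. The parameters are bounded in terms of $d,q,R$.

\medskip
\noindent{\bf Proof.}
The first layer produces $\eta(x+\one)$ followed by $s$ zeros. Next apply $\Lambda d$ times the layer with symbol $1+z$ and zero bias. Let $E$ equal $2^{-d}$ at $[1,1]$, equal $M+2^{-d}$ at the anchors of site $1$, and vanish elsewhere. With $\widetilde W=1+z^\Lambda$, use Theorem D to apply $h\mapsto W*h+E$ once and $h\mapsto W*h$ another $d-1$ times, the latter always by the same layers. All these sequences are nonnegative, so $\sigma$ does not change them.

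The result is a sum of two sequences. The first is the convolution of $\eta(x+\one)$ with the mask of symbol $(1+z^\Lambda)^d(1+z)^{\Lambda d}$, and its entries lie in $[0,2^{-d}]$. The second equals $\binom{d-1}{i-1}E_{[1,c]}$ at $[i,c]$ for $1\le i\le d$, and vanishes elsewhere. Apply the layer $h\mapsto\sigma(h-2^{-d})$. It leaves values at least $M$ at the anchors of sites $1,\dots,d$, values $u_i\in[0,1]$ of the form \eqref{u} at $[1,1],\dots,[d,1]$, and zeros elsewhere. Two more layers compute $\sigma(M-\sigma(M-h))=\min\{h,M\}$, the second using $b^+$ to set its $s$ new entries to zero. We have reached $Y^0$.

It remains to show that $A$ is nonsingular. Let $N=\Lambda d$ and $\xi_m=\sum_{k=1}^d\binom N{m-k}x_k$. Then $Ax$ is the image of $(\xi_{[i,1]})_{i=1}^d$ under a triangular matrix with unit diagonal. For $1\le m\le N+d$,
$$\frac{(m-1)!\,(N+d-m)!}{N!}\,\xi_m=\sum_{k=1}^dx_k\prod_{j=1}^{k-1}(m-j)\prod_{j=k+1}^d(N+j-m).$$
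The right side is a polynomial in $m$ of degree less than $d$. If $Ax=0$, it has $d$ zeros, so $\xi=0$. Convolution with a nonzero mask is injective, whence $x=0$. \qed

\medskip
\noindent{\bf Programs.}
\medskip

Call a map \emph{piecewise linear} if it is built from affine functions by finitely many linear combinations, maxima and minima. Such a map is computed by a fully connected ReLU network, since $\max\{a,b\}=a+\sigma(b-a)$ and $a=\sigma(a)-\sigma(-a)$. Write $\clip(t)=\min\{\sigma(t),1\}$. Given finitely many disjoint compact boxes $B_\iota$ and piecewise linear maps $G_\iota$, the componentwise maximum
\begin{equation}\label{glue}
\max_\iota\ \sigma\big(\clip G_\iota-C\dist_\infty(\cdot,B_\iota)\big)
\end{equation}
is piecewise linear, has components in $[0,1]$, and agrees with $\clip G_\iota$ on $B_\iota$ when $C$ is large.

Consider $d$ processors in a row, each with registers $\rho\in[0,1]^m$. Processor $i$ starts with $u_i$ in its first register and zeros in the others. Fix a finite list of \emph{instructions} $I_0,\dots,I_{K-1}$, which are piecewise linear maps $\R^{2m+1}\to[0,1]^m$. A \emph{program} is a sequence of indices $\iota_0,\iota_1,\dots$, and it is run with \emph{constants} $\theta_0,\dots,\theta_{P-1}\in[0,1]$. At step $\tau=0,1,\dots$, every processor performs
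$$\rho\leftarrow I_{\iota_\tau}(\rho,\rho^-,\theta_{\tau\bmod P}),$$
where $\rho^-$ denotes the registers of its left neighbor. For the first processor, $\rho^-$ is an unspecified point of $[0,1]^m$, on which the results of our programs will not depend. The \emph{output} $o_T$ is the second register of processor $d$ after $T$ steps.

\medskip
\noindent{\bf Lemma 3.}
For each list of instructions there are $q$, $R$ and $p_0$ such that the following holds for all $d$ and $s\ge2$, with $u$ given by \eqref{u} and $x\in[-1,1]^d$.

(i) For a program of length $T$ with $P$ constants and any $J\ge p_0(d+T)$, there is a CNN with at most $p_0P$ distinct layers such that $o_T$ and the constant $M$ are components of $h^{(J)}$. Its parameters are bounded in terms of $d$ and the list. The order of its layers depends only on $d,s,P,T,J$ and the list.

(ii) For an infinite program with $P=1$, there is a sequence of layers with the structure stated in Theorem A such that, for each $T$, the space $\mathcal H_J$ contains $1$ and $o_T$ for all large $J$.

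\medskip
\noindent{\bf Proof.}
Extend a finite program by zeros, and encode the program by $\pi=\sum_{\tau\ge0}2\iota_\tau(2K)^{-\tau-1}$. Then $2K\pi\in[2\iota_0,2\iota_0+1]$, and $2K\pi-2\iota_0$ encodes the rest of the program. By \eqref{glue} there is one piecewise linear map $G$, with values in $[0,1]^{m+1}$, such that
$$G(\pi,\rho,\rho^-,\theta)=\big(2K\pi-2\iota,\ I_\iota(\rho,\rho^-,\theta)\big)$$
whenever $2K\pi\in[2\iota,2\iota+1]$ and the other arguments have entries in $[0,1]$. Iterating $G$ runs the program. Since $G=\sigma(\one-\sigma(\one-G))$, we may write $G=G_D\circ\dots\circ G_1$ with $D\ge2$, where each $G_j$ is an affine map followed by $\sigma$, and $G_D(y)=\sigma(\one-y)$.

Form an array with a group of channels $Z_j$ for the output of each $G_j$. Channel $1$ is the first register in $Z_D$. For $j\ge2$, the group $Z_j$ reads $Z_{j-1}$ with $e=1$. The group $Z_1$ reads $(\pi,\rho)$ from $Z_D$ with $e=1$, and reads $\rho^-$ from $Z_D$ with $e=2$. Its remaining argument is $\theta_{\lfloor(t-1)/D\rfloor\bmod P}$, whose contribution we include in $\gamma^t$. The contribution of the initial value of $\pi$ is included in $\gamma^1$. By induction, at time $D\tau$ the group $Z_D$ at site $D\tau+i$ holds the registers of processor $i$ after $\tau$ steps. There are at most $P+1$ distinct vectors $\gamma^t$.

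To keep past outputs, let $o$ be the channel of the second register in $Z_D$, and append four channels $O,H,V,V'$ in this order:
\begin{align*}
y^t_{i,O}&=1,& y^t_{i,H}&=\sigma(y^{t-1}_{i-1,o}-y^{t-1}_{i,O}),\\
y^t_{i,V}&=y^{t-1}_{i-1,V'},& y^t_{i,V'}&=y^{t-1}_{i,V}+y^{t-1}_{i,H}.
\end{align*}
Condition \eqref{order} holds. The values in $Z_D$ always lie in $[0,1]$. So $H$ vanishes except at the last site $i=d+t$, where it copies $o$, while $V'$, and hence $V$, vanishes at the last site. The two summands defining $V'$ are therefore never both nonzero, and each value entering $H$ is passed between $V'$ and $V$ forever. These four channels are bounded by $1$. The groups $Z_1,\dots,Z_{D-1}$ are bounded in turn, because $Z_D$ is. Thus a bound $R$ exists which depends only on the list.

Start with the CNN of Lemma 2. By Lemma 1 and Theorem D, each time step of the array is performed by a block of $k=\lceil S/(s-1)\rceil\le S$ layers determined by $\gamma^t$. For (i), take $DT$ blocks and fill the remaining depth with the layer of symbol $1$ and zero bias, which fixes nonnegative sequences.

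For (ii), all blocks after the first coincide, and $k=1$ if $s>S$. For $t\ge DT$, both $M$ and $o_T$ are components of $Y^t$. At a depth inside the next block, $h^{(J)}$ is an injective affine image of $Y^t$ by Theorem D. Its first entry is a constant at least $1$, because $Y^t_1=0$. So $\mathcal H_J$ contains the constants, and then all components of $Y^t$. \qed

\medskip
\noindent{\bf Encoding a Sobolev Function.}
\medskip

Until the end of the proof of Theorem B, $C$ denotes absolute constants and $\Gamma$ denotes numbers $C_\alpha^d$, with $C_\alpha\ge1$ depending only on $\alpha$. Both may change from line to line. Let $\|F\|=1$ and $\vartheta\in(1/2,1]$, and put
\begin{equation}\label{g}
g(v)=\frac12+\frac1{4\mu}F\Big(\frac{4v-\one}{\vartheta}\Big),\qquad \mu=\Gamma d^{-d/4}.
\end{equation}
We claim that, for a suitable $\Gamma$,
\begin{equation}\label{holder}
\tfrac14\le g\le\tfrac34,\qquad |g(v)-g(v')|\le\|v-v'\|_\infty^{1/4},
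\end{equation}
and that there is a measure $\nu$ of mass at most $1$ such that every cube $Q$ of side $h$ admits a polynomial $\varphi_Q$ of degree less than $r$ with
\begin{equation}\label{local}
\sup_Q|g-\varphi_Q|\le\Phi(Q):=h^{r-d/2}\nu(Q)^{1/2}.
\end{equation}
Indeed, the unit sphere has area at most $C^dd^{-d/2}$, and $t^{d-1}(1+t^2)^{-r}\le(1+t^2)^{-1}$ because $2r\ge d+1$. The Schwarz inequality gives $\int(1+|\omega|^{1/4})|\widehat F|\le C^dd^{-d/4}$, and \eqref{holder} follows by Fourier inversion.

For \eqref{local}, let $\varphi_Q$ be the average over $y\in Q$ of the Taylor polynomials of $g$ at $y$ of degree $r-1$. Let $|D^rg|$ be the Euclidean norm of the tensor of $r$-th derivatives. For $v\in Q$, the point $v+t(y-v)$ is uniformly distributed in a subcube of side $th$. So Taylor's formula and the Schwarz inequality give, first for smooth $F$ and then by density,
$$|g(v)-\varphi_Q(v)|\le\frac{(\sqrt d\,h)^r}{(r-1)!}\int_0^1t^{r-1}(th)^{-d/2}\,dt\ \|D^rg\|_{L^2(Q)}.$$
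The integral is at most $2h^{-d/2}$, and $\|D^rg\|_{L^2(\R^d)}\le8^r/\mu$. Also $d^{r/2}/(r-1)!\le r(2e)^rd^{-r/2}\le\Gamma d^{-d/4}$. This proves \eqref{local}, with $\nu$ a multiple of $|D^rg|^2dv$.

Fix $n\ge4$, and let $\epsilon=2^{-n}$ and $L=4n$. A dyadic subcube of $[0,1)^d$ is addressed by its successive positions within its ancestors, $d$ bits for each level. A \emph{key} is the address $a\in\{0,1\}^{dL}$ of a cube of side $2^{-L}$, and $v_a$ is the lower corner of that cube. Keys are ordered lexicographically.

\medskip
\noindent{\bf Lemma 4.}
There is one multitape Turing machine with the following property. For all $g$ and $n$ as above and all $P\ge1$, there are $P'\le P$, keys $0\cdots0=\kappa_0<\dots<\kappa_{P'-1}$, and binary words $\omega_j$ beginning with $\kappa_j$, of length at most
$$\ell=\lceil\Gamma(2^{nd/r}/P+n^2)\rceil.$$
Whenever $\kappa_{j-1}\le a<\kappa_{j+1}$ (omitting a bound that does not exist), the machine computes from $(\omega_j,a)$, within $C\ell+\Gamma n^C$ steps, a dyadic rational $y\in[0,1)$ with $|y-g(v_a)|\le2\epsilon$.

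\medskip
\noindent{\bf Proof.}
Starting from $[0,1)^d$, split every cube with $\Phi(Q)>\epsilon$ into its $2^d$ children. Since $\Phi(Q)\le h^{1/2}$, the resulting tree has depth at most $2n$. For any $\delta>0$, the number of dyadic cubes with $\Phi(Q)>\delta$ is at most
\begin{equation}\label{count}
\sum_{l\ge0}\min\big\{2^{ld},\ \delta^{-2}2^{-l(2r-d)}\big\}\le4\delta^{-d/r}.
\end{equation}

We attach a polynomial $\psi_Q$ to each cube of the tree. Let $Q^+$ be the parent of $Q$; for the root put $\psi_{Q^+}=0$ and $\Phi(Q^+)=1$. Expand $\varphi_Q-\psi_{Q^+}$ in monomials of the coordinates that map $Q$ to $[0,1)^d$, round the coefficients to multiples of $2^{-d-r}\epsilon$, and add the result to $\psi_{Q^+}$ to obtain $\psi_Q$. There are at most $2^{d+r}$ monomials, so $|g-\psi_Q|\le\Phi(Q)+\epsilon$ on $Q$. On a leaf this is at most $2\epsilon$, and so $\frac18\le\psi_Q\le\frac78$ there.

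We also have $|\varphi_Q-\psi_{Q^+}|\le3\Phi(Q^+)$ on $Q$. By repeated use of Markov's inequality, the coefficients being rounded are at most $3(2r^2)^r\Phi(Q^+)$ in absolute value. The \emph{record} of $Q$ lists its position within $Q^+$ and the rounded coefficients, as integers with their multi-indices. Its length is at most $\Gamma\lceil\log_2(\Phi(Q^+)/\epsilon)\rceil\le\Gamma n$. By \eqref{count}, the total length of the records is
$$\mathcal M\le\Gamma n+\Gamma\sum_{j\ge0}\#\{Q:\Phi(Q)>2^j\epsilon\}\le\Gamma(n+2^{nd/r}).$$

Order the leaves by their addresses, and charge each record to the first leaf contained in its cube. Each leaf is charged at most $\Gamma n^2$. Hence the leaves can be divided into $P'\le P$ consecutive groups, each of charge at most $\mathcal M/P+\Gamma n^2$. Let $\kappa_j$ be the least key in group $j$. Consider the subtree formed by groups $j-1$ and $j$ and their ancestors. Each of its cubes is charged to one of these two groups or contains their first leaf. Let $\omega_j$ consist of $\kappa_j$ followed, in a fixed binary code, by $d,r,n$ in unary and by this subtree, with each node written as ``(record, children)''. Its length is at most $\ell$.

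If $\kappa_{j-1}\le a<\kappa_{j+1}$, the leaf $Q$ containing $v_a$ belongs to this subtree. The machine skips the first $|a|$ bits of $\omega_j$ and scans the rest once. On meeting a child of the current cube, it compares the child's position with the corresponding $d$ bits of $a$. If they differ, it skips to the matching bracket, using a unary counter. If they agree, it copies the record and descends. Within $C\ell$ steps it has the records of $Q$ and all its ancestors. From them it evaluates $y=\psi_Q(v_a)$ exactly, by additions and multiplications of dyadic rationals, in time polynomial in $\Gamma n^2$. \qed

\medskip

From now on, $\vartheta$ is the number in $(1/2,1]$ obtained by dividing $|\det A|$ by a power of $2$, with $A$ as in \eqref{u}. We put $\bar x=(\one+\vartheta x)/4\in[0,1/2]^d$, so that $F(x)=4\mu(g(\bar x)-1/2)$.

\medskip
\noindent{\bf Lemma 5.}
There is one finite list of instructions with the following property. For all $g,n,P$ as above there are a program of length $T$, independent of $F$, and constants $\theta_0,\dots,\theta_{P-1}$ such that
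\begin{equation}\label{time}
d+T\le\Gamma\big(2^{nd/r}/P+P+n^C\big),\qquad |o_T-g(\bar x)|\le3\epsilon\quad\text{on }[-1,1]^d.
\end{equation}

\noindent{\bf Proof.}
The list contains the assignments to a register of $0$, $1$, a copy or a half of a register, and the clipped sum, clipped difference, maximum or minimum of two registers. It also contains the finitely many further maps named below. Only a fixed number of registers is used, and the first is never changed. The list does not depend on $d$, $r$, $n$, $P$ or $A$, so $q,R,\Lambda$ and $p_0$ are absolute constants. We describe what happens in processor $d$.

Encode a binary word by $\langle\chi_1\dots\chi_k\rangle=\sum_i(2\chi_i+1)4^{-i}$. Pushing a bit $\chi$ is the map $t\mapsto(t+2\chi+1)/4$, and popping is its inverse. Take $\theta_j=\langle\omega_j\rangle$, repeating the last value if $P'<P$.

\emph{Reading the input.} Copy the first register into a transport register, and then let each processor copy the transport register of its left neighbor $d-k$ times. This brings $u_k$ to processor $d$, and it is the only use of $\rho^-$. By \eqref{u}, the entries of $A$ and of the vector $a$ there are at most $1/\eta$ in absolute value. By Cramer's rule, each $\bar x_k$ is an affine combination of $u_1,\dots,u_d$ whose coefficients are dyadic rationals with at most $Cd^2$ digits. Scale the coefficients by a power of $2$ so that their absolute values sum to at most $1$. Accumulate the positive and the negative terms separately by halving and adding, subtract, and undo the scaling by doubling. Thus $\bar x_k$ can be obtained exactly, whenever needed, in $Cd^C$ steps.

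Let $N=L+d+2$. The program sets the output register to zero and performs $d+1$ rounds, each of which initializes its working registers. Round $l\in\{0,\dots,d\}$ treats the point $v=\bar x+l\,2^{2-N}\one\in[0,1)^d$ in four steps.

\emph{Step 1: a test.} The $(L+1)$-st iterate of $t\mapsto1-|2t-1|$ on $[0,1]$ is $2^{L+1}\dist(t,2^{-L}\Z)$. With halvings and clipped doublings we can therefore compute
$$\phi=\clip\Big(2^N\min_k\dist(v_k,2^{-L}\Z)-1\Big).$$
In analyzing Steps 2--4 we assume $\phi>0$. Otherwise they produce some number $y\in[0,1]$ which will not matter.

\emph{Step 2: the key.} Starting from $t=v_k$, the operations $\chi=\clip(2^N(t-\frac12))$ and $t\leftarrow2t-\chi$ yield the first $L$ binary digits of $v_k$ exactly, since $\dist(v_k,2^{-L}\Z)>2^{-N}$. Let $a$ now denote the key of the cube containing $v$. Compute its bits from last to first, each from scratch, and push them onto two registers with initial values $0$ and $1$. We obtain $\langle a\rangle$ and $\zeta=\langle a\rangle+4^{-dL}$. Steps 1 and 2 take at most $C(dn)^C$ instructions.

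\emph{Step 3: selecting a constant.} Codes of distinct keys are ordered as the keys are, and differ by at least $2\cdot4^{-dL}$. Hence $\theta_0<\dots<\theta_{P'-1}$, and $\theta_j\le\zeta$ if and only if $\kappa_j\le a$. Any $\theta_j$ nearest to $\zeta$ therefore satisfies $\kappa_{j-1}\le a<\kappa_{j+1}$. An instruction of the form $t\leftarrow\min\{t,|\theta-t'|\}$, repeated $P$ times, computes each of
$$\delta=\min_j|\theta_j-\zeta|,\qquad \delta'=\min_j|\theta_j-\clip(\zeta-\delta)|.$$
As $\delta'$ is a multiple of $4^{-\ell}$, a further $2\ell$ clipped doublings turn it into a bit $\chi$. Since all $\theta_j\ge\frac14$, this bit is zero exactly when $\zeta-\delta$ is one of the constants. Thus $\zeta-\delta+2\min\{\delta,\chi\}$ is a constant $\theta_j$ nearest to $\zeta$.

\emph{Step 4: decoding.} Replace each tape of the machine in Lemma 4 by two binary stacks, at a constant cost per step, with the input stacks holding $\omega_j$ and $a$. Let it emit the digits of its result, least significant first, by $y\leftarrow(y+\chi)/2$ starting from $y=0$, and let it idle after halting. Store its state and its stacks in registers. The code of a stack lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$ according as the stack is empty or has top bit $0$ or $1$. So one step of the machine is affine on each of finitely many disjoint boxes, and by \eqref{glue} it is a single instruction. Repeating it $C\ell+\Gamma n^C$ times gives $y$ with $|y-g(v_a)|\le2\epsilon$. Both $v-\bar x$ and $v-v_a$ lie in $[0,2^{-L}]^d$, so \eqref{holder} yields $|y-g(\bar x)|\le3\epsilon$.

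The round ends by replacing the output $o$ with $\max\{o,\min\{y,\phi\}\}$. In every round, $\min\{y,\phi\}\le g(\bar x)+3\epsilon$. The $d+1$ shifts are at least $2^{2-N}$ apart modulo $2^{-L}$, because $(d+1)2^{2-N}\le2^{-L}$. So for each $k$ at most one round has $\dist(v_k,2^{-L}\Z)<2^{1-N}$. Some round thus has $\phi=1$, and in it $\min\{y,\phi\}\ge g(\bar x)-3\epsilon$. This proves the error bound. Adding the lengths of the steps gives the bound on $T$. \qed

\bigskip
\noindent{\bf Proof of Theorem B.}
We may assume $\|F\|=1$, since the output coefficients can be rescaled. Take $p_0$ from Lemma 3 for the list of Lemma 5. Put $\Delta=3p_0\Gamma$ with the $\Gamma$ of \eqref{time}, and let $C_1$ be a large constant depending only on $\alpha$.

If $J<C_1\Delta^2$, take $f_J=0$. By \eqref{holder} and $p\le J$, the error is at most $\mu\le\mu(C_1\Delta^2)^{2\alpha}(pJ)^{-r/d}$.

If $J\ge C_1\Delta^2$, let $P=\max\{1,\lfloor p/\Delta\rfloor\}$. Then $p/(2\Delta)\le P\le J/\Delta$ and $p_0P\le p$. Let $n$ be the largest integer with $2^{nd/r}\le PJ/\Delta$. For large $C_1$ we have $4\le n\le2\alpha\log_2J$ and $n^C\le\sqrt J\le J/\Delta$. So \eqref{time} gives $p_0(d+T)\le J$. By Lemma 3(i), the function $f_J=4\mu(o_T-\frac12)$ is produced by a CNN with all the structural properties claimed, and
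$$\|F-f_J\|_{C(\Omega)}\le12\mu\,2^{-n}\le24\mu\Big(\frac{\Delta}{PJ}\Big)^{r/d}\le24\mu(2\Delta^2)^\alpha(pJ)^{-r/d}.$$
In both cases the factor in front of $(pJ)^{-r/d}$ is at most $C_\alpha^dd^{-d/4}$, which is bounded uniformly in $d$. \qed

\bigskip
\noindent{\bf Proof of Theorem A.}
After rescaling the first mask, we may assume $\Omega\subseteq[-1,1]^d$. Choose countably many smooth, compactly supported functions, of norm one in $H^d(\R^d)$, whose multiples are dense in $C(\Omega)$. For each of them and each $n\ge4$, take the program of Lemma 5 with $r=d$ and $P=1$. Replace its Step 3 by instructions that push the bits of $\omega_0$ onto a register, so that it no longer refers to the constants. Concatenate these countably many programs. Each leaves the first register unchanged and initializes the others, so the span of $1$ and the outputs $o_T$ is dense in $C(\Omega)$. Lemma 3(ii) completes the proof. \qed

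\bigskip
\noindent{\bf Proof of Theorem C.}
Here constants may depend on $d,r,s$, and in (a) on $B$. Choose $m$ points $x^1,\dots,x^m$ of a grid of spacing $1/\lceil m^{1/d}\rceil$ in $[-1,1]^d$. Sums of disjointly supported dilates of a smooth bump give, for each $\varepsilon\in\{-1,1\}^m$, a function $F_\varepsilon$ with $\|F_\varepsilon\|\le1$ and $F_\varepsilon(x^i)=\varepsilon_i\delta$, where $\delta=cm^{-r/d}$. Suppose that $\mathcal E<\delta/2$, so that every $F_\varepsilon$ is approximated within $\delta/2$. We derive a contradiction for suitable $m$. There are at most $p^J\le2^{pJ}$ orders in which the layers can be used.

(a) By induction on the depth, the hidden values are bounded by $C^J$, and the output is $C^J$-Lipschitz in the $(3s+2)p$ layer parameters. Rounding these to a grid of mesh $\delta C^{-J}$ preserves the signs of the approximants at the $x^i$. For fixed layers, the outputs lie in a linear space of dimension at most $d_J$. By Sauer's lemma, such a space realizes at most $(em/d_J)^{d_J}$ vectors in $\{-1,1\}^m$ as signs when $m\ge d_J$. Taking logarithms,
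$$m\le pJ+Cp(J+\log m)+d_J\log_2(em/d_J).$$
For $m=KpJ$ with $K$ a large integer, the right side is at most $CpJ\log K<m$. This proves (a).

(b) We use Warren's bound in the following form \cite{Warren,GJ}: $k\ge1$ real polynomials of degree at most $D$, $D\ge1$, in $N$ variables realize at most $(CkD)^N$ sign vectors in $\{-1,0,1\}^k$.

Fix the order of the layers, let $t=\lceil\sqrt{\log J}\rceil$, and divide the first $J-1$ layers into at most $\lceil J/t\rceil$ blocks of at most $t$ consecutive layers. Fix which neurons before a given block are active at each $x^i$. The inputs of the block are then fixed polynomials in the parameters. A neuron in the block depends on at most $st^2$ other neurons of the block. So at each $x^i$ its value before $\sigma$ is one of at most $2^{st^2}$ polynomials of degree at most $J$. Layer by layer, the signs of these at most $mtd_J2^{st^2}$ polynomials determine which neurons of the block are active. By Warren's bound, each block adds at most $Cp(\log(mJ)+t^2)$ to the logarithm of the number of activation patterns.

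For the last layer and the output, we add the last bias vector and the output coefficients as variables, making at most $CJ$ in all, and apply Warren's bound twice more. Thus
$$m\le pJ+C\,\frac{pJ}t\big(\log(mJ)+t^2\big)+CJ\log(mJ).$$
Let $\Theta=\lceil pJt+J\log J\rceil$ and $m=K\Theta$. Since $\log(mJ)\le C\log J+\log K$, the right side is at most $C\Theta\log K<m$ for a large integer $K$. This proves (b). \qed

\bigskip
\noindent{\bf Proof of Theorem D.}
As in \cite{Zhou}, write $\widetilde W$ as a product of monic real factors of degree one or two, and collect them into factors of degree $s-1$ or $s$, except possibly one of lower degree. Adding factors $1$ if necessary, we get $\widetilde W=\widetilde w^{(k)}\cdots\widetilde w^{(1)}$ with monic factors of degree at most $s$.

The polynomial $\sum_iE_iz^{i-1}$ has degree less than $S$. Divide it by $\widetilde w^{(k)}$, divide the quotient by $\widetilde w^{(k-1)}$, and continue. The last quotient is zero, and the remainders give sequences $e^{(j)}$, supported in $\{1,\dots,s\}$, with
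$$E=\sum_{j=1}^kw^{(k)}*\dots*w^{(j+1)}*e^{(j)}.$$
So the recursion $v^{(0)}=h$, $v^{(j)}=w^{(j)}*v^{(j-1)}+e^{(j)}$ ends with $v^{(k)}=W*h+E$.

Choose $B$ with $\|v^{(j)}\|_\infty\le B-1$ for all $j$ whenever $\|h\|_\infty\le R$; this is possible independently of $m$. Put $B_0=0$, $B_j=B$ for $0<j<k$, and $B_k=-\beta$, and take the biases
$$b^{(j)}=B_{j-1}\,w^{(j)}*\one_{m+(j-1)s}-B_j\one_{m+js}-e^{(j)}.$$
For any $m'$ and $1\le i\le m'+s$,
$$(w*\one_{m'})_i=\sum_lw_l-\sum_{l\ge i}w_l-\sum_{l<i-m'}w_l.$$
The second sum vanishes for $i>s$. The third vanishes for $i\le m'$ and depends only on $i-m'$. Hence $b^{(j)}$ has the form \eqref{layer}, with parameters independent of $m$. By induction, the $j$-th layer outputs $v^{(j)}+B\one\ge\one$ for $j<k$, and the last outputs $\sigma(v^{(k)}-\beta)$. As $\beta\ge0$, this expression also gives the correct value zero outside $\{1,\dots,m+ks\}$.

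Finally, the roots of $\widetilde W$ have modulus at most $1+\|W\|_\infty$. This bounds the monic factors, then the remainders, and then $B$. \qed

\end{document}
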